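\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Folk Theorem by Strict Dominance:\\ Honesty and Stigma in a Continuum\\ Overlapping-Generations Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study a continuum of finitely lived agents who are randomly matched to play a finite $n$-player game. A record system observes actions, publishes aggregate statistics, and makes nonbinding recommendations. It has no money and no power to exclude. A share $\pi>0$ of agents is honest and follows recommendations. For every strictly individually rational outcome, we construct a system under which disobeying a recommendation is strictly dominated, whatever the other strategic agents do. The exceptions are an arbitrarily small group chosen by lot and agents near the end of life. Once lifetimes exceed a constant times $\pi^{-(n-1)}$, one round of dominance brings play arbitrarily close to the target at every date. This order of lifetime cannot be improved in general. With longer lives, strict dominance survives a fixed level of recording noise, provided individual signals have full rank. A system that uses only information from within each match yields a weaker conclusion: obedience is strictly optimal against each given behavior of the community, so every Nash equilibrium is close to the target after an initial phase.
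\end{abstract}

\section{Introduction}\label{sec:intro}

A supplier who delivers on time to a stranger is making a bet about other strangers. She expects later buyers to favor a clean record and to act against a bad one, and they will do so only if they expect the same of their own partners. Folk theorems for communities show that such expectations can be mutually consistent. They give no reason to comply to someone who doubts them, and a community in which everyone ignores the records is also in equilibrium. Can a record make good conduct worthwhile for an agent who has no idea how others will behave?

\citet{LiLukyanov2025} ask how much discipline one bit of stigma can provide when some agents are honest. In their Prisoner's Dilemma with two-period lives, the answer depends on expectations. Defection by all strategic agents is an equilibrium whenever the honest share is small, equilibria can be multiple, and a worst-case decision rule eliminates strategic cooperation. Their analysis also stresses a selection effect. Because defectors drop out of the pool of clear agents, that pool is more trustworthy than the population.

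We show that with long lives this selection effect can replace equilibrium reasoning. Suppose that disobeying a recommendation brings permanent stigma, and that a few recommendations are secretly random. An agent who is prepared to disobey some recommendation is then soon removed from the clear pool, and she can be removed only once. Hence the expected number of clear but unreliable partners that anyone meets in a lifetime is bounded by a constant, however long life is. This is a counting argument, and it holds whether or not anyone is rational.

Two difficulties remain. If few agents are clear, upholding the norm may be costly, so the system suspends the norm when stigma becomes common. While the norm is suspended, a clear record must still be worth something. For this purpose the system selects a few agents by lot, whom we call stewards, to continue rewarding and punishing. Some stewards are honest. Their conduct gives a clear record a small value at every date, and over a long life this outweighs the bounded losses from unreliable partners.

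The result is Theorem~\ref{thm:main}. Take any finite $n$-player game, played by a continuum of agents, and any distribution of play that gives everyone more than the correlated minmax payoff. There is a record system under which obedience is strictly dominant for everyone except the stewards and those near the end of life. The system does not depend on the honest share $\pi$ or the lifetime $T$. If $\pi^{n-1}T$ is large and agents avoid dominated choices, play is close to the target at every date. Agents need not know one another's payoffs or believe that anyone else is rational. They need only know that the honest agents exist. The conclusion tolerates a small fixed share of agents who behave arbitrarily, even if these far outnumber the honest.

We then examine the limits of the result. There are games in which no record system removes universal strategic defection when $\pi^{n-1}T\le1/2$, so the order of the required lifetime is exact. With noisy individual signals of full rank, a graded record restores strict dominance outside histories of vanishing probability, at the price of longer lives. Finally, with accurate records, the system can dispense with all aggregate information if dominance is weakened to strict optimality against each given behavior of the community.

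Section~\ref{sec:literature} discusses earlier work, and Section~\ref{sec:model} sets out the model. Section~\ref{sec:main} gives the construction and the main theorem. Section~\ref{sec:limits} treats the required lifetime and discounting. Sections~\ref{sec:noise} and~\ref{sec:local} study noisy and local records, and Section~\ref{sec:conclusion} concludes. Proofs are in the appendix.

\section{Related literature}\label{sec:literature}

Folk theorems for communities establish that an equilibrium with the desired outcome exists. Such equilibria have been built from labels \citep{Kandori1992a,OkunoPostlewaite1995}, without labels \citep{Ellison1994,DebSugayaWolitzky2020}, and across overlapping generations \citep{Kandori1992b}. Closest in setting are \citet{ClarkFudenbergWolitzky2021}. They support any strictly individually rational action in a steady state of a continuum population, using records that track both partners' actions. Our record system does more than theirs, since it makes private recommendations, and we assume that some agents are honest. In return, the outcome follows from dominance and therefore obtains in every equilibrium. We know of no earlier folk theorem for communities that rests on dominance. The belief-free construction of \citet{Takahashi2010} has a different kind of robustness: it makes a player indifferent whatever her partner's history, provided others follow the equilibrium strategy.

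Commitment types go back to \citet{KMRW1982}. In communities they can destabilize cooperation or restrict the ways of sustaining it \citep{HellerMohlin2018,SugayaWolitzky2020}. A taste for honesty helps with full implementation when a planner chooses the outcome \citep{Matsushima2008,DuttaSen2012}, whereas here agents choose their own actions. We take from \citet{LiLukyanov2025} the combination of finite lives, binary stigma, and honest types who act on a displayed record, along with the emphasis on selection.

Several parts of the construction have precedents. Limiting the total harm that any one user can do is the principle behind manipulation-resistant reputation systems \citep{ResnickSami2007,Christiano2014}. Christiano guarantees the joint payoff of compliant users against arbitrary behavior by the rest, in a finite population whose members can decline to interact. He notes that his protocol is not incentive compatible. \citet{Csoka2025} obtains payoff guarantees against arbitrary opponents in dynamic mechanisms. A guarantee of this kind bounds the payoff from compliance, while dominance must compare it with the payoff from each deviation. Contingent payments can remove coordination failures \citep{DybvigSpatt1983,Segal2003,MondererTennenholtz2004}, and our honest stewards take the place of those payments. Secret random recommendations are used to test agents by \citet{Rahman2012}. Enforcing a norm only when its followers are numerous appears in the evolutionary model of \citet{Chassang2026}.

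\section{Model, terminology, and applications}\label{sec:model}

\subsection{Demography, matching, and records}

Dates are $t=1,2,\dots$. There are $n\ge2$ populations, each a continuum of unit mass divided into $T$ equal cohorts of ages $1,\dots,T$. After each date the oldest cohort leaves and a new one enters. Agents alive at date~1 receive their records as if they were entrants.

At each date agents form matches with one member from each population. Matching is uniform, ignores age, and is independent over time. As usual, population frequencies equal the corresponding probabilities, and no single agent affects them. Members of a match act simultaneously. The member from population $i$ chooses from a finite set $A_i$. Write $A=\prod_iA_i$ and $k=\max_i|A_i|$.

A \emph{record system} keeps a record for each agent, which includes her age. Before play it sends her a private message, either a recommended action or a blank. It then observes actions and updates records. After each date it may publish a \emph{bulletin}, which gives the joint distribution of records, messages, and actions in each population. The system is committed to its rules. It does not observe types, make payments, alter the matching, or restrict actions.

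\subsection{Types, information, and payoffs}

At least a share $\pi>0$ of every cohort is \emph{honest}. An honest agent follows every recommendation and may do anything after a blank. The other agents are \emph{strategic}. Each has a stage payoff function $u:A\to[0,1]$, which may be private and may differ across agents, and she values the sum of her stage payoffs. An agent observes her own record and messages, the actions in her own matches, and any bulletins.

A \emph{norm} consists of a target $\mu\in\Delta(A)$ and a punishment $\beta^i\in\Delta(A_{-i})$ for each population. It has \emph{margin} $\gamma\in(0,1]$ if every strategic agent in population $i$ has
\begin{equation}\label{eq:margin}
u(\mu)\ \ge\ \max_{a_i\in A_i}u(a_i,\beta^i)+\gamma .
\end{equation}
Punishing may be costly. If all strategic agents in population $i$ share one payoff function $u_i$, then $\mu$ is the target of a norm with positive margin exactly when each $u_i(\mu)$ exceeds the correlated minmax payoff
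\[
\underline u_i=\min_{\beta\in\Delta(A_{-i})}\ \max_{a_i\in A_i}u_i(a_i,\beta).
\]

\subsection{Dominance}

A \emph{plan} maps the current message to an action. Any behavior strategy can be described as drawing a plan at each date, just before the message arrives. Assign arbitrary strategies to the agents, measurably, subject only to honest agents following recommendations. The resulting sequence of joint distributions of records and plans is a \emph{path}. Along a path, an agent's partners at each date are independent draws from that date's distributions. Paths need not be stationary or consistent with anyone's rationality.

Consider a history at which an agent has just received a recommendation. Obedience is \emph{strictly dominant} there if, for every continuation strategy $\sigma$ that disobeys the recommendation, there is a continuation strategy $\sigma'$ that obeys it and earns strictly more in expectation along \emph{every} path consistent with the history. The same $\sigma'$ must work for all paths. This is conditional dominance in the sense of \citet{ShimojiWatson1998}, applied once.\footnote{The definition concerns the response to a recommendation. The best action after a blank will generally depend on beliefs, and we do not restrict it.}

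An agent is \emph{prudent} along a path if she has probability zero of disobeying where obedience is strictly dominant. Honest agents are prudent. So is anyone who, at each history, maximizes expected payoff under some belief about the path, correct or not. So is every agent in a \emph{Nash equilibrium}, that is, an assignment in which each strategic agent's strategy is optimal along the resulting path.

We say that play at a date is \emph{within $\varepsilon$ of $\mu$} if the distribution of action profiles across matches is within $\varepsilon$ of $\mu$ in total variation.

\subsection{Institutional interpretations}

The record system can be read as a platform or trade association that verifies conduct and advises members on how to treat a counterparty, but cannot fine them. Members cannot shed their records.\footnote{\citet{Pei2024} shows that the ability to erase records can destroy cooperation among long-lived agents.}

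In the Prisoner's Dilemma of \citet{LiLukyanov2025}, mutual cooperation pays $1$ and mutual defection pays $0$. Exploiting a partner pays $b>1$, and being exploited costs a private amount $\ell\in[0,1]$. After rescaling payoffs to $[0,1]$, the norm with target $(C,C)$ and punishment $D$ has margin $1/(b+1)$ for every $\ell$. Recommending $C$ amounts to displaying the partner as clear, and recommending $D$ to displaying her as stigmatized. Our honest type is then theirs. We depart from their model in the length of life, in matching across all ages, and in the rules for displaying and assigning stigma.

\section{Dominant obedience}\label{sec:main}

Throughout, fix a norm with margin $\gamma$ and a number $\eta$ with
\begin{equation}\label{eq:eta}
0<\eta\le\frac{\gamma}{30n}.
\end{equation}
The \emph{baseline system} publishes bulletins and follows five rules.

\begin{enumerate}[label=(\arabic*)]
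\item \emph{Entry.} Each entrant is clear. With probability $\eta$, independently of her type, she is made a \emph{steward}. Otherwise she is \emph{ordinary}.

\item \emph{Regime.} A date is \emph{normal} if the stigmatized mass in every population is at most $5\eta$. Otherwise it is a \emph{standby} date. A \emph{panel} is a match of one ordinary agent with $n-1$ clear stewards. The norm applies to all matches at normal dates and only to panels at standby dates.

\item \emph{Advice.} Stigmatized agents always receive a blank. Where the norm applies, recommendations are drawn from $\mu$ if all members are clear, and from $\beta^i$ if only member $i$ is stigmatized. If several members are stigmatized, the clear ones receive uniformly random recommendations. Where the norm does not apply, clear stewards receive uniformly random recommendations and everyone else receives a blank.

\item \emph{Audits.} Before it is sent, each recommendation is independently replaced with probability $\eta$ by a uniformly random action. The recipient is not told.

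\item \emph{Stigma.} An agent who disobeys a recommendation is stigmatized for life.
\end{enumerate}

Only one bit of a record responds to conduct, and none of the rules refers to $\pi$ or $T$.

Call an agent \emph{on duty} if she is clear and either the date is normal or she is a steward. Call her \emph{unreliable} if her current plan disobeys at least one possible recommendation. Let $e_t$ be the mass of unreliable agents on duty at date $t$, summed over populations. The first lemma is the selection effect.

\begin{lemma}\label{lem:selection}
Along every path, the sum of $e_t$ over any $T$ or fewer consecutive dates is at most $2nk/\eta$.
\end{lemma}

Audits are what make this bound useful. Without them, clear agents could all intend to forgo punishment and, so long as nobody deviated, never be found out.

Next consider a strategic agent who follows recommendations and plays $a$ after a blank. Let $U_t^c(a)$ and $U_t^s(a)$ be her expected date-$t$ payoffs when clear and when stigmatized. Put
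\begin{equation}\label{eq:constants}
g=\frac\gamma2(\eta\pi)^{n-1},\qquad
L=\frac{10nk}{\gamma\eta},\qquad
H=\left\lceil\frac{L}{(\eta\pi)^{n-1}}\right\rceil .
\end{equation}

\begin{lemma}\label{lem:flow}
Along every path, at every date, and for every action $a$, an ordinary strategic agent has
\[
U_t^c(a)-U_t^s(a)\ \ge\ g-2e_t .
\]
At a normal date the difference is at least $\gamma/2-2e_t$, for stewards as well.
\end{lemma}

A stigmatized agent is treated differently and so observes different things. In principle she might learn something valuable about the community. Bulletins remove this motive.

\begin{lemma}\label{lem:bulletin}
Fix an agent's history and a continuation strategy. The distribution of her record and plan at any later date $\tau$ depends on the path only through the bulletins published before $\tau$.
\end{lemma}

\begin{theorem}\label{thm:main}
Under the baseline system the following hold for every $\pi>0$.
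\begin{enumerate}[label=(\roman*)]
\item Obedience is strictly dominant at every history at which an ordinary strategic agent receives a recommendation and has at least $H$ further dates to live.
\item Suppose that $T\ge H/\eta$ and that all but a share $\eta$ of each cohort is prudent. Then every date is normal, and play at every date is within $4n\eta$ of $\mu$.
\item Relative to the paths on which every date is normal, obedience is strictly dominant for every clear strategic agent, steward or not, with at least $L$ further dates to live.
\end{enumerate}
\end{theorem}

Part (ii) uses one round of dominance. Part (iii) shows what a second round adds: stewards comply too, and the final stretch of life shrinks to a length independent of $\pi$ and $T$. Standby never actually occurs in a prudent community. Its role is to make obedience worthwhile for an agent who fears that the norm will collapse.

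Taking $\eta=\min\{\gamma/(30n),\varepsilon/(4n)\}$ and $K=2L/\eta^n$ gives the folk theorem.

\begin{corollary}\label{cor:folk}
Suppose that strategic agents in population $i$ share the payoff function $u_i$, and that $u_i(\mu)>\underline u_i$ for all $i$. For every $\varepsilon>0$ there are a record system and a constant $K$ such that, whenever $\pi^{n-1}T\ge K$ and agents are prudent, play is within $\varepsilon$ of $\mu$ at every date. In particular, this holds in every Nash equilibrium.
\end{corollary}

By the minimax theorem, a strategic agent can secure $\underline u_i$ at every date under any record system. Thus the payoff bound in the corollary cannot be lowered for strategic agents, even if one asks only for the existence of an equilibrium.

The proof of part (i) concedes the largest possible loss in the current match, and it bounds the gain from obedience away from zero uniformly over paths. The conclusion therefore also holds for an agent who ranks strategies by their worst case over paths, however pessimistic she is about her current partners. This contrasts with the two-period maximin benchmark of \citet{LiLukyanov2025}.

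\section{Honesty, lifetime, and discounting}\label{sec:limits}

The quantity $\pi^{n-1}T$ is the expected number of matches in a lifetime in which all of an agent's partners are honest, when the honest share is exactly $\pi$. Corollary~\ref{cor:folk} asks that it exceed a constant. Some such condition is unavoidable. Let $A_i=\{C,D\}$ and
\begin{equation}\label{eq:example}
u_i(a)=\tfrac23\,\mathbf 1\{a_j=C\text{ for all }j\ne i\}+\tfrac13\,\mathbf 1\{a_i=D\}.
\end{equation}
Universal cooperation, with defection as the punishment, has margin $1/3$. For $n=2$ this game is a Prisoner's Dilemma.

\begin{proposition}\label{prop:lower}
In the game \eqref{eq:example}, suppose that the honest share is exactly $\pi$ and that $\pi^{n-1}T\le1/2$. Under every record system, it is a Nash equilibrium for all strategic agents always to defect.
\end{proposition}

For each $n$, then, the order $\pi^{-(n-1)}$ in Corollary~\ref{cor:folk} is the best that holds across all games. The constant $K$ is large, and we have not tried to reduce it.

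Impatience acts like a shorter life. If payoffs are discounted by $\delta$, the proof of Theorem~\ref{thm:main}(i) applies to any ordinary strategic agent whose $R$ further dates satisfy $\delta+\dots+\delta^R\ge H$.

\section{Noisy records}\label{sec:noise}

Permanent stigma after one offense is unworkable if conduct is misrecorded at a fixed rate, since almost every long-lived agent would acquire it. Suppose now that the system observes only a signal $y$ of each agent's action $a$. The signal is drawn from a distribution $P_i(\cdot\mid a)$ on a finite set, independently across agents and dates given actions. Assume that for each $i$ the vectors $P_i(\cdot\mid a)$, $a\in A_i$, are linearly independent. This is the individual full-rank condition of \citet{FLM1994}, and it allows signals to be very inaccurate.

Full rank lets the system recover action frequencies from signal frequencies, so it can publish the same bulletins as before. It also yields scores $\xi_i(r,y)$ such that, for every recommendation $r$ and action $a$,
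\begin{equation}\label{eq:score}
\sum_yP_i(y\mid a)\,\xi_i(r,y)=\mathbf 1\{a\ne r\}.
\end{equation}
Choose $c\ge1$ with $|\xi_i|\le c$ for all $i$, and let $N=\lceil2\sqrt{T\log T}/\eta\rceil$.

The \emph{graded system} gives each agent a \emph{standing} $s\in\{0,1/N,\dots,1\}$. Entrants start at the largest grid point $s_0\le1-2\eta$. At the start of each date an agent is declared clear with probability $s$, and stigmatized otherwise, for that date only. Both standing and current status are part of her record. Her last $\lfloor\eta T\rfloor$ dates form her \emph{final phase}, during which she counts as ordinary even if she was a steward. The selection of stewards and rules (2)--(4) are otherwise unchanged. Rule (5) is replaced by the following.

\begin{enumerate}[label=(\arabic*$'$),start=5]
\item After a recommendation $r$ and a signal $y$, standing falls by $1/N$ with probability $\frac12[1+\xi_i(r,y)/c]$ and otherwise rises by $1/N$. It does not change after a blank, during the final phase, or once it has reached $1$.
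\end{enumerate}

Obedience leaves expected standing unchanged. Each disobedience subject to updating lowers it by $1/(cN)$.

\begin{theorem}\label{thm:noise}
There is a constant $K'$, depending only on $n,k,\gamma,\eta$, and $c$, such that the following hold under the graded system whenever $T\ge2$ and $\pi^{n-1}\sqrt{T/\log T}\ge K'$.
\begin{enumerate}[label=(\roman*)]
\item Obedience is strictly dominant at every history at which an ordinary strategic agent receives a recommendation before her final phase and has standing at most $1-\eta$.
\item Under any strategy and along any path, the probability that an agent's standing ever exceeds $1-\eta$ is at most $T^{-2}$.
\item If all but a share $\eta$ of each cohort is prudent, then every date is normal, and play at every date is within $7n\eta$ of $\mu$.
\end{enumerate}
\end{theorem}

Dominance here is exact, and the noise is held fixed as lives lengthen. We do not claim that the required lifetime is the shortest possible.

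\section{Local records}\label{sec:local}

The baseline system uses aggregate information to set the regime and to compile bulletins. \citet{Kandori1992a} asks instead that information be processed locally, within each match. We now return to accurately observed actions and meet this requirement. Let
\[
w=\left\lceil\frac2\eta\log\frac2g\right\rceil,\qquad
H'=\left\lceil\frac{24nkw}{g}\right\rceil .
\]

The \emph{local system} adds to each record a counter, which starts at zero. The counter returns to zero after any match in which some partner arrived as a stigmatized ordinary agent. After any other match it rises by one, up to a maximum of $w$. An agent whose counter equals $w$ is \emph{settled}. A match is \emph{regular} if all its members are ordinary and settled.

The norm applies to panels and to regular matches. There are no regimes and no bulletins, and rules (1) and (3)--(5) are unchanged. Messages and updates thus depend only on what is present in the match, although the choice of $w$ uses the lower bound $\pi$.

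\begin{theorem}\label{thm:local}
Suppose that $T\ge2nwH'/\eta$. Under the local system:
\begin{enumerate}[label=(\roman*)]
\item Along each path, for an ordinary strategic agent with at least $H'$ further dates to live, every continuation strategy that disobeys the current recommendation is strictly worse than some continuation strategy that obeys it. If she has a dominant action in the stage game, obedience is strictly dominant.
\item In every Nash equilibrium, play at every date $t>w$ is within $3n\eta$ of $\mu$.
\end{enumerate}
\end{theorem}

The required lifetime is of order $\pi^{-(n-1)}\log^2(2/\pi)$. In general games part (i) is weaker than dominance, because the better strategy may depend on the path in its response to blanks. In the Prisoner's Dilemma there is no such gap.

\section{Conclusion}\label{sec:conclusion}

Stigma punishes, and it also sorts. Sorting limits how often a clear record can mislead, whatever agents intend. With long lives, that limit allows any positive share of honest agents to make obedience strictly dominant for nearly everyone. Every strictly individually rational outcome can then be approximated without coordinated expectations.

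The argument relies on a committed record keeper and on identities that cannot be discarded. It also relies on the continuum: in a finite community, others could respond to one agent's conduct through channels that bypass her record. We have treated noisy and local records separately. Whether one local system can deliver strict dominance in all finite games under noise remains open.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:selection}}

\begin{proof}
An agent on duty always receives a recommendation. Because of audits, she receives each action with probability at least $\eta/k$, whatever her plan. Hence a mass of at least $(\eta/k)e_t$ acquires stigma at date $t$. No agent acquires it twice. In each population, the agents alive at some time during $T$ consecutive dates have mass less than $2$. Summing over these dates gives $(\eta/k)\sum_te_t\le2n$.
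\end{proof}

\subsection{Proof of Lemma~\ref{lem:flow}}

\begin{proof}
Let the agent belong to population $i$. Compare her two statuses using the same partners, the same partner plans, and the same audit draws for the $n$ positions. Let $Q$ be the event that the norm applies to her match. At a normal date, $Q$ is certain. At a standby date, for an ordinary agent, $Q$ is the event that all her partners are clear stewards. In both cases $Q$ does not depend on her status.

Outside $Q$ she receives a blank and plays $a$ under either status, and her partners' messages have the same distribution. This event contributes zero to $U_t^c(a)-U_t^s(a)$.

Let $E\subseteq Q$ be the event that, in addition, all her partners are clear and reliable and no position is audited. The draws from $\mu$ and $\beta^i$ are independent of $E$. Conditional on $E$, she therefore expects $u(\mu)$ if clear and $u(a,\beta^i)$ if stigmatized. By \eqref{eq:margin} the difference is at least $\gamma$. On $Q\setminus E$ it is at least $-1$. Since $\gamma\le1$,
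\begin{equation}\label{eq:basic}
U_t^c(a)-U_t^s(a)\ \ge\ \gamma\Pr(Q)-2\Pr(Q\setminus E).
\end{equation}

At a normal date,
\[
\Pr(Q\setminus E)\le5(n-1)\eta+n\eta+e_t\le6n\eta+e_t .
\]
By \eqref{eq:eta}, the right side of \eqref{eq:basic} is at least $\gamma/2-2e_t\ge g-2e_t$.

At a standby date, $\Pr(Q\setminus E)\le n\eta\Pr(Q)+e_t$, so the right side is at least $(\gamma/2)\Pr(Q)-2e_t$. Honest stewards are always clear and have mass at least $\eta\pi$ in each population. Thus $\Pr(Q)\ge(\eta\pi)^{n-1}$, which gives the bound.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:bulletin}}

\begin{proof}
Fix a date, and the agent's record and plan at that date. That date's bulletin gives the distribution of her partners' records. The rules then give the joint distribution of all messages in her match. Given records, messages are independent of plans. So, given records and messages, her partners act independently, each according to the population frequency of actions for that record and message.

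The bulletin reports this frequency for every record--message pair of positive mass. We check that only such pairs arise among her partners, even if her own record has mass zero. Stigmatized agents always receive blanks. Agents on duty always receive recommendations, and receive each one with positive probability. At a standby date, a clear ordinary agent receives the blank and each recommendation with positive probability, because every population contains positive masses of ordinary agents and of clear stewards.

Hence the conditional distribution of everything she observes at a date, and of her next record, is determined by that date's bulletin. Induction over the dates before $\tau$ determines the distribution of her history at the start of $\tau$. Her strategy then determines the distribution of her plan.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
For part (i), suppose that $\sigma$ disobeys at date $t$, with $R\ge H$ further dates. Afterwards the agent is stigmatized and receives only blanks. Let $\alpha_\tau$ be the distribution of her action at $\tau>t$ under $\sigma$. By Lemma~\ref{lem:bulletin}, $\alpha_\tau$ is a function of the bulletins published before $\tau$.

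Let $\sigma'$ follow every recommendation from date $t$ on and, after a blank at date $\tau$, draw an action from $\alpha_\tau$. This is one strategy, the same for all paths, and it keeps the agent clear. It loses at most $1$ at date $t$. By Lemmas~\ref{lem:selection} and~\ref{lem:flow}, its total gain over $\sigma$ along any path is at least
\begin{equation}\label{eq:gain}
-1+\sum_{\tau=t+1}^{t+R}(g-2e_\tau)\ \ge\ Rg-1-\frac{4nk}\eta\ \ge\ \frac{nk}\eta-1\ >\ 0,
\end{equation}
because $Hg\ge\gamma L/2=5nk/\eta$. With discounting, the same bound holds with $\delta+\dots+\delta^R$ in place of $R$, since $e_\tau\ge0$.

For part (ii), call an agent \emph{covered} if she is ordinary and prudent and has at least $H$ further dates. By part (i), or by honesty, a covered agent is almost surely clear and obeys her current recommendation. In each population the other agents have mass at most $\eta+\eta+H/T\le3\eta$. Every date is therefore normal. With probability at least $1-4n\eta$, a match consists of covered agents and has no audit. Conditional on this event, its action profile has distribution $\mu$.

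For part (iii), repeat \eqref{eq:gain} with $\gamma/2$ in place of $g$, using the second statement of Lemma~\ref{lem:flow} and $R\ge L$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

\begin{proof}
Suppose that all other strategic agents always defect. Consider any history with $R<T$ further dates. At each future date the agent can receive the benefit $2/3$ only if all her partners are honest. This has probability $\pi^{n-1}$ whatever she has done. Her future payoff is thus at most $R/3+(2/3)\pi^{n-1}R$ under any strategy, and at least $R/3$ if she always defects. The difference is less than $1/3$, and cooperating now costs exactly $1/3$. Every continuation that begins with $C$ is therefore strictly worse than always defecting. Since this holds at every history, always defecting is optimal.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:noise}}

\begin{proof}
Put $\lambda=1/(cN)$ and $\hat g=(\gamma/2)(\eta\pi/2)^{n-1}$. Since $\pi\le1$ and $N\le3\sqrt{T\log T}/\eta$, we can choose $K'$ so that the hypothesis implies
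\begin{equation}\label{eq:large}
\frac1N+\frac1{T^2}\le\eta,
\qquad
\lfloor\eta T\rfloor\,\hat g\ \ge\ \frac{8nk}{\eta\lambda}.
\end{equation}

\emph{Step 1: standing.} Call a disobedience \emph{scored} if it occurs before the final phase at a standing below $1$. An agent at standing $0$ is never clear, so standing stays on the grid. By \eqref{eq:score}, under any strategy and along any path,
\begin{equation}\label{eq:martingale}
\text{standing}+\lambda\cdot(\text{number of scored disobediences so far})
\end{equation}
is a martingale. In particular, standing is a supermartingale with increments bounded by $1/N$. By the maximal Azuma--Hoeffding inequality, from any history the probability that it ever rises by $\eta$ or more is at most
\begin{equation}\label{eq:azuma}
\exp\!\left(-\frac{\eta^2N^2}{2T}\right)\le T^{-2}.
\end{equation}
This proves part (ii).

\emph{Step 2: selection.} Let $e_t$ now count only those unreliable agents on duty who have not reached the final phase. By \eqref{eq:martingale}, an agent's expected lifetime number of scored disobediences is at most $1/\lambda$. An agent counted in $e_t$ whose standing is below $1$ commits one with probability at least $\eta/k$. Agents at standing $1$ have mass at most $T^{-2}$ in each population. As in Lemma~\ref{lem:selection}, over any $T$ or fewer consecutive dates,
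\begin{equation}\label{eq:selection-noise}
\sum_te_t\ \le\ \frac{2nk}{\eta\lambda}+\frac nT\ \le\ \frac{3nk}{\eta\lambda}.
\end{equation}

\emph{Step 3: the value of being clear.} Given her current status and plan, an agent's expected stage payoff does not depend on her standing. Inequality \eqref{eq:basic} still holds. At a normal date we must also allow for partners in the final phase, which gives $\Pr(Q\setminus E)\le7n\eta+e_t$. This suffices because $14n\eta\le\gamma/2$. For standby dates, note that an honest agent's expected standing is always $s_0\ge1-3\eta$. Honest clear stewards therefore have mass at least $\eta\pi(1-\eta)(1-3\eta)\ge\eta\pi/2$ in each population. Hence an ordinary strategic agent has, at every date $\tau$ and for every $a$,
\[
U_\tau^c(a)-U_\tau^s(a)\ \ge\ g_\tau:=\hat g-2e_\tau .
\]
For a date $r$ before her final phase, let $G_r$ be the sum of $g_\tau$ over her dates $\tau>r$. There are at least $\lfloor\eta T\rfloor$ such dates, so \eqref{eq:large} and \eqref{eq:selection-noise} give
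\begin{equation}\label{eq:G}
\lambda G_r\ \ge\ \frac{2nk}{\eta}\ \ge\ 2 .
\end{equation}

\emph{Step 4: dominance.} Fix a history at date $t$ as in part (i), with standing $s$. Since the agent is clear, $0<s\le1-\eta$. Let $\sigma$ disobey at $t$. Under $\sigma$, let $d_r$ be the probability of a scored disobedience at date $r$. Thus $d_t=1$, and $d_r=0$ in the final phase. By \eqref{eq:martingale}, her probability of being clear at $\tau>t$ is
\[
p_\tau=s-\lambda\sum_{r=t}^{\tau-1}d_r\ <\ s .
\]
Let $\alpha_\tau$ be the distribution of her action at $\tau$ given that she is stigmatized. If $p_\tau>0$, let $\nu_\tau$ be the distribution of her plan given that she is clear. The proof of Lemma~\ref{lem:bulletin} applies to the graded system, so $p_\tau$, $\alpha_\tau$, and $\nu_\tau$ are functions of earlier bulletins.

Define $\sigma'$ to obey at $t$ and to act as follows at each $\tau>t$.
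\begin{itemize}
\item If stigmatized, draw an action from $\alpha_\tau$.
\item If clear, with probability $p_\tau/s$ draw a plan from $\nu_\tau$. Before the final phase, alter this plan so that it follows every recommendation.
\item If clear, with the remaining probability follow any recommendation and draw from $\alpha_\tau$ after a blank.
\end{itemize}
This strategy does not depend on the path. It commits no scored disobedience, so under it the agent is clear at each later date with probability $s$. The three cases thus have probabilities $1-s$, $p_\tau$, and $s-p_\tau$.

Compare the two strategies at date $\tau$. In the first case $\sigma'$ earns what $\sigma$ earns when stigmatized. In the third it earns at least $g_\tau$ more than that. In the second it earns what $\sigma$ earns when clear, apart from the alteration. The alteration costs nothing in the final phase. Before then, its unconditional expected cost is at most the probability that $\sigma$ disobeys at $\tau$. This is at most $d_\tau+T^{-2}$, because an unscored disobedience requires standing to rise from $s$ to $1$, and \eqref{eq:azuma} applies. At date $t$ the loss is at most $1=d_t$. By \eqref{eq:G}, the total gain along any path is at least
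\[
\sum_{\tau>t}(s-p_\tau)g_\tau-\sum_{r\ge t}d_r-\frac1T
=\sum_{r}d_r(\lambda G_r-1)-\frac1T\ \ge\ 1-\frac1T\ >\ 0,
\]
where the last sum runs over dates $r\ge t$ before the final phase. This proves part (i).

\emph{Step 5: play.} A prudent ordinary agent commits no scored disobedience until her standing first exceeds $1-\eta$. Her standing, stopped at that time, is a martingale with mean $s_0$. At any date, the probability that she is clear and that her standing has never exceeded $1-\eta$ is therefore at least $s_0-T^{-2}\ge1-3\eta$, by part (ii) and \eqref{eq:large}. Allowing for those selected as stewards and for imprudent agents, the stigmatized mass in each population is at most $5\eta$. So every date is normal. Excluding the final phase as well leaves a mass of at least $1-6\eta$ of clear agents who obey. With probability at least $1-7n\eta$, a match consists of such agents and has no audit. This proves part (iii).
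\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}

\begin{proof}
Fix a path and an ordinary strategic agent of population $i$. Let $\sigma$ disobey at date $t$, with $R\ge H'$ further dates. Her counter depends only on her partners' records, so its distribution does not depend on her conduct or status. Let $\sigma'$ follow all recommendations. After a blank at date $\tau$, let it draw from the distribution of $\sigma$'s action at $\tau$ conditional on the current value of her counter. On dates $t,\dots,t+w$ it loses at most $w+1$ in total.

Let $z_{j,r}$ be the mass of stigmatized ordinary agents in population $j$ at the start of date $r$. Let $f_r$ be the mass that acquires stigma at $r$, and $e_r$ the mass of unreliable clear stewards, both summed over populations. As in Lemma~\ref{lem:selection}, over the agent's remaining life,
\begin{equation}\label{eq:sums}
\sum_rf_r\le2n,\qquad\sum_re_r\le\frac{2nk}\eta .
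\end{equation}

Fix a date $\tau>t+w$ in her life. Whether her match is a panel, regular, or neither does not depend on her status. As in the proof of Lemma~\ref{lem:flow}, panels contribute at least $g-2e_\tau$ to her gain, and matches to which the norm does not apply contribute zero. Let $Q$ now be the event that her match is regular. Its contribution is at least $-\Pr(Q)$. By the argument for \eqref{eq:basic}, it is also at least
\begin{equation}\label{eq:regular}
(\gamma-2n\eta)\Pr(Q)-2\Pr(Q\cap S)-2\Pr(Q\cap V),
\end{equation}
where $S$ is the event that some partner is stigmatized and $V$ the event that some partner is clear and unreliable.

An agent of population $j$ who is alive from $\tau-w$ through $\tau$ is settled at $\tau$ with probability
\[
q_j=\prod_{r=\tau-w}^{\tau-1}\ \prod_{l\ne j}(1-z_{l,r}),
\]
independently of her history before $\tau-w$. The hypothesis gives $w/T\le\eta/2$. Settled ordinary agents in population $j$ thus have mass $x_j=(1-\eta)(1-w/T)q_j\ge q_j/2$, and $\Pr(Q)=q_i\prod_{j\ne i}x_j$. There are two cases.

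First suppose that $z_{j,\tau-w}>\eta$ for some $j\ne i$. Exit removes a mass of at most $1/T$ per date, so $z_{j,r}\ge\eta/2$ for $\tau-w\le r<\tau$. Hence $\Pr(Q)\le q_i\le e^{-\eta w/2}\le g/2$, and regular matches contribute at least $-g/2$.

Now suppose that $z_{j,\tau-w}\le\eta$ for all $j\ne i$. Put $\Phi_\tau=\sum_{r=\tau-w}^{\tau-1}f_r$. Settled ordinary agents of population $j$ who were already stigmatized at the start of $\tau-w$ have mass at most $\eta q_j\le2\eta x_j$. Agents stigmatized since then have total mass at most $\Phi_\tau$. Therefore
\[
\Pr(Q\cap S)\le2n\eta\Pr(Q)+\Phi_\tau .
\]
Let $B$ be the fraction of all date-$\tau$ matches that are regular and contain a clear unreliable agent. Audits imply $f_\tau\ge(\eta/k)B$. Since $q_i\le2x_i$,
\[
\Pr(Q\cap V)\le2B\le\frac{2k}\eta f_\tau .
\]
As $\gamma\ge6n\eta$, expression \eqref{eq:regular} is at least $-2\Phi_\tau-4kf_\tau/\eta$.

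In both cases the gain at $\tau$ is at least $g/2-2e_\tau-2\Phi_\tau-4kf_\tau/\eta$. By \eqref{eq:sums}, $\sum_\tau\Phi_\tau\le2nw$, so the total gain is at least
\[
(R-w)\frac g2-(w+1)-4nw-\frac{12nk}\eta\ >\ \frac{Rg}2-12nkw\ \ge\ 0 .
\]
Here we used $g\le1/2$, $w\ge2/\eta$, and $n\ge2$.

If the agent has a dominant stage action, first replace all of $\sigma$'s actions after date $t$ by that action. Since stigma is permanent, this weakly raises her payoff on every path. The corresponding $\sigma'$ plays the dominant action after every blank and does not depend on the path. This completes part (i).

In a Nash equilibrium, part (i) implies that ordinary agents with at least $H'$ further dates are almost surely clear and obey. So $z_{j,r}\le H'/T$ for all $j$ and $r$. At any date after $w$, the unsettled mass in each population is then at most $w/T+(n-1)wH'/T\le\eta/2$. Stewards have mass $\eta$, and agents with fewer than $H'$ further dates have mass $H'/T\le\eta/2$. With probability at least $1-3n\eta$, a match contains none of these agents and has no audit. Such a match is regular and its action profile has distribution $\mu$, which proves part (ii).
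\end{proof}

\end{document}
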